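\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[paper=letterpaper,margin=1in]{geometry}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{claim}[theorem]{Claim}

\newcommand{\cN}{\mathcal{N}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{{\bf Derandomizing the Random-Set Guarantee for Submodular Functions with No Loss and a Polylogarithmic Seed}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A uniformly random set is a $1/4$-approximation for maximizing a non-negative submodular function, and an optimal $1/2$-approximation when the function is also symmetric. We ask whether these guarantees survive, with no loss at all, when the set is drawn from a small sample space that is fixed before the function. Known constructions approximate the expected value of a random set, and lose an $\eps$ in the ratio. This route cannot be made lossless: for every family of $K \leq e^{n/8}$ subsets of an $n$-element ground set, there is a function on which the whole family misses this expectation by a fraction of order $1/\log K$.

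We show that the guarantees themselves can be kept exactly. We construct an explicit distribution that is sampled from $\mathrm{polylog}(n)$ random bits and obeys the sampling inequality of Feige, Mirrokni and Vondr\'ak for every submodular function. Its error is proportional to the slack in that inequality, rather than to the value of the function. Consequently, one round of quasi-polynomially many deterministic queries gives a $1/2$-approximation for non-negative symmetric submodular functions and a $1/4$-approximation for all non-negative submodular functions. Both constants are optimal for algorithms returning the best set of a fixed family of subexponential size. The result extends to all marginals that have a short binary expansion.
\end{abstract}

\section{Introduction}

Many algorithms for submodular maximization become simpler, or better, when they may toss coins. Recall that a function $f\colon 2^\cN \to \bR$ is submodular if $f(S)+f(S') \geq f(S \cup S') + f(S \cap S')$ for all $S,S' \subseteq \cN$, and is symmetric if $f(S) = f(\cN \setminus S)$ for all $S \subseteq \cN$. As usual, algorithms see $f$ only through a value oracle. We write $n = |\cN|$, and assume throughout that $n \geq 2$.

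The most basic randomized algorithm in the area outputs a uniformly random set. Let $\mu(f)$ be the expected value of such a set. Feige, Mirrokni and Vondr\'ak~\cite{FMV11} proved that every submodular function $f$ and set $O \subseteq \cN$ obey
\begin{equation} \label{eq:fmv}
	\mu(f) \;\geq\; c_O(f) := \frac{f(O) + f(\cN \setminus O) + f(\varnothing) + f(\cN)}{4} \enspace.
\end{equation}
Taking $O$ to be an optimal set gives a ratio of $1/4$ for non-negative functions, and a ratio of $1/2$ for non-negative symmetric functions. Inequality~\eqref{eq:fmv} and its version for non-uniform marginals are also standard ingredients in the analysis of more involved algorithms.

Buchbinder and Feldman~\cite{BF18} asked whether randomness is essential for submodular maximization, and noted that small sample spaces did not appear to help in removing it. Their solution was to grow a small distribution while querying the function. This preserves the optimal ratio of $1/2$ for unconstrained maximization exactly, but the distribution depends on $f$, and is built in $n$ sequential steps. Recently, Adamczyk, Ueltzen and Vondr\'ak~\cite{AUV26} found small sample spaces that do not depend on $f$, at the price of an arbitrarily small constant loss. This leaves open whether a sample space can be small, oblivious to the function and lossless at the same time.

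There is a reason to doubt it. Inequality~\eqref{eq:fmv} is tight, and its proof uses the independence of the part of the random set inside $O$ from the part outside $O$. A distribution with uniform marginals that has this property for all choices of $O$ is the uniform distribution. Moreover, for every small sample space there is a submodular function that is noticeably below its mean on the entire support (see Section~\ref{sec:tight}).

\subsection{Our results}

We show that all three properties can be had together, with a support of quasi-polynomial size. The functions on which a small sample space must err turn out to be functions for which Inequality~\eqref{eq:fmv} has room to spare.

\begin{theorem} \label{thm:main}
For every $n$ and $\eta \in (0,1]$ there is a distribution $\cD$ over subsets of $\cN$, which is sampled in $\mathrm{poly}(n/\eta)$ time from $O(\eta^{-4}\log^{16}(n/\eta))$ uniform bits, such that every submodular function $f \colon 2^\cN \to \bR$ and every set $O \subseteq \cN$ obey
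\[
	\bigl|\bE_{S \sim \cD}[f(S)] - \mu(f)\bigr| \;\leq\; \eta \cdot \bigl(\mu(f) - c_O(f)\bigr) \enspace.
\]
In particular, $\bE_{S \sim \cD}[f(S)] \geq c_O(f)$.
\end{theorem}

The theorem has no additive error term, and does not require $f$ to be non-negative. Enumerating the seeds for $\eta = 1$ yields the following algorithmic consequence.

\begin{theorem} \label{thm:family}
For every $n$ one can deterministically list, in $2^{O(\log^{16} n)}$ time and with no oracle queries, a family $\cF$ of subsets of $\cN$ with the following property. For every non-negative submodular function $f$,
\begin{enumerate}
\item some $S \in \cF$ has $f(S) \geq \frac{1}{4} \max_{O} f(O)$;
\item if $f$ is symmetric, then some $S \in \cF$ has $f(S) \geq \frac{1}{2} \max_{O} f(O)$;
\item if $f$ is monotone, then some $S \in \cF$ has $f(S) + f(\cN \setminus S) \geq \frac{3}{4} \max_{O} [f(O) + f(\cN \setminus O)]$.
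\end{enumerate}
\end{theorem}

Thus, for symmetric functions the optimal ratio requires neither randomness nor adaptivity, provided that quasi-polynomially many queries are allowed. The third item is a $3/4$-approximation for the welfare of two players with the same valuation.

Our last result deals with general marginals. For $x \in [0,1]^\cN$, let
\[
	L_O(x) = \bE\bigl[f(\{i \in O \mid x_i > \alpha\} \cup \{j \notin O \mid x_j > \beta\})\bigr] \enspace,
\]
where $\alpha$ and $\beta$ are independent and uniform in $[0,1]$. This is the usual lower bound on the value of independent rounding~\cite{V13}. It equals $c_O(f)$ when all the entries of $x$ are $1/2$.

\begin{theorem} \label{thm:marginals}
Let the entries of $x \in [0,1]^\cN$ be integer multiples of $2^{-p}$, where $p \geq 1$. There is a distribution $\cD_x$ with marginals $x$, which is sampled in $\mathrm{poly}(n,p)$ time from $O(p \log^{16} n)$ uniform bits, such that $\bE_{S \sim \cD_x}[f(S)] \geq L_O(x)$ for every submodular function $f$ and set $O \subseteq \cN$.
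\end{theorem}

The idea behind Theorem~\ref{thm:main} is the following. When Inequality~\eqref{eq:fmv} has little slack, $f$ is almost modular inside $O$ and almost modular outside $O$. The interaction between the two sides may be arbitrarily larger than the slack, so we cannot afford an error proportional to it. We generate the set by a random walk with small pairwise independent steps. Pairwise independence cancels the interaction for an infinitesimal step, and we transfer this cancellation to the true step by repeatedly doubling the step length. Each doubling costs only curvature \emph{within} one of the sides. This bounds the error by a polylogarithmic multiple of the slack, which is still too much. To bring it below the slack, the analysis hides each step among many similar steps that the algorithm never makes. The curvature cannot be aligned with all of them at once.

We stress two limitations. Our sample space has quasi-polynomial size, and we do not know whether polynomial size is possible. Additionally, we obtain the ratio $1/2$ only for symmetric functions.

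\subsection{Previous Results}

Feige et al.~\cite{FMV11} complemented Inequality~\eqref{eq:fmv} with two lower bounds. For every constant $\eps > 0$, a ratio of $1/2+\eps$ requires exponentially many queries, even for symmetric functions and adaptive randomized algorithms. A ratio of $1/4+\eps$ for general non-negative functions requires exponentially many queries from a non-adaptive algorithm that returns one of its queries. Hence, the constants in the first two items of Theorem~\ref{thm:family} cannot be increased.

With adaptivity, the ratio $1/2$ can be obtained for all non-negative submodular functions. The double greedy algorithm~\cite{BFNS15} achieves it in expectation with $O(n)$ queries, and the algorithm of~\cite{BF18} achieves it deterministically with $O(n^2)$ queries. Both process the elements one after the other. Randomized algorithms achieving $1/2-\eps$ in a number of rounds independent of $n$ were given in~\cite{CFK19,ENV18}. Ene and Nguyen~\cite{EN26} showed that the optimal worst case number of rounds is $\Theta(\log(1/\eps))$.

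Fixed families that contain a good solution for every function were studied by Chekuri, Ueltzen and Vondr\'ak~\cite{CUV26}. The work closest to ours is~\cite{AUV26}. For every fixed $\eps > 0$, it gives a distribution of polynomial support under which the mean of every non-negative submodular function $f$ lies between $(1-\eps)\mu(f)$ and $\mu(f)$. This implies the ratios $1/4-\eps$ and, for symmetric functions, $1/2-\eps$. The construction applies hyperplane rounding to nearly orthogonal vectors. For a constant $\eps$ it is smaller than ours. We are not aware of an earlier fixed family of size $2^{n^{o(1)}}$ that attains either ratio with no loss.

We borrow two tools from other areas. The outer loop of our construction is the polarizing random walk of Chattopadhyay, Hatami, Hosseini and Lovett~\cite{CHHL19}, and Claim~\ref{cl:polarize} is their convergence argument. Theorem~\ref{thm:marginals} is derived using the bit-by-bit rounding familiar from discrepancy theory~\cite{LSV86}. Adding up independent copies of a weak generator is also a well known theme in pseudorandomness (see, e.g.,~\cite{Kane11,Viola09}). The new part of the argument is the bound in terms of the slack, which is given by Lemmata~\ref{lem:slack} and~\ref{lem:iteration}.

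\section{Additional Notation}

We write $f(X \mid S) = f(X \cup S) - f(S)$. A set is identified with the vector in $\{-1,1\}^\cN$ whose entries are $1$ exactly on the set. Accordingly, the multilinear extension $F$ of a set function $f$ is the multilinear polynomial that agrees with $f$ on $\{-1,1\}^\cN$. Note that $F(0) = \mu(f)$, and that $F$ and all its partial derivatives are bounded on $[-1,1]^\cN$ by $\max_S |f(S)|$. We denote by $\one_A$ the $0/1$ indicator vector of $A$, by $\circ$ the coordinate-wise product, and by $q^A$ the vector $q \circ \one_A$. All constants hidden by the $O(\cdot)$ notation are absolute.

Throughout the analysis we fix the set $O$, and write $A = O$ and $B = \cN \setminus O$. We call $A$ and $B$ the \emph{sides}. A \emph{gap} of a set function $f$ is a number
\[
	f(S) + f(S') - f(S \cup S') - f(S \cap S') \enspace,
\]
where the symmetric difference of $S$ and $S'$ is contained in a single side. A set function is \emph{tame} if all its gaps lie in $[0,1]$ and all its values lie in $[-n^2,n^2]$. We use the same term for its multilinear extension. A tame function need not be submodular. However, it obeys $\partial_i \partial_{i'} F \leq 0$ on $[-1,1]^\cN$ whenever $i$ and $i'$ belong to the same side.

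Finally, we let $\cQ$ be the following standard distribution. Assign distinct vectors $v_i \in \mathbb{F}_2^{\lceil \log_2 n \rceil}$ to the elements, pick a uniform vector $w$ and a uniform bit $w_0$, and set $q(i) = (-1)^{w_0 + \langle w, v_i\rangle}$. The entries of $q \sim \cQ$ are uniform and pairwise independent, and $-q$ is distributed like $q$.

\section{The Sample Space} \label{sec:space}

The distribution $\cD$ is the output distribution of Algorithm~\ref{alg:sample}. The algorithm uses the parameters
\[
	\ell = \lceil C_0 \ln (2n/\eta) \rceil, \qquad
	R = 2^{14}\ell^2, \qquad
	\kappa = \frac{\eta}{C_1 R}, \qquad
	m = \left\lceil \frac{\ell^5}{\kappa^4} \right\rceil, \qquad
	s = \frac{1}{16\lceil \sqrt{m\ell}\,\rceil} \enspace.
\]
Here $C_1 \geq 1$ is an absolute constant that is chosen in the proof of Theorem~\ref{thm:main}. Since $m/\kappa$ is polynomial in $\ell/\eta$, we can then choose an absolute constant $C_0$ for which
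\begin{equation} \label{eq:negligible}
	n^6 \cdot 2^{-\ell} \leq \kappa/m \enspace.
\end{equation}
The hidden constants in our error bounds do not depend on $C_0$ or $C_1$. We also note that
\begin{equation} \label{eq:variance}
	\frac{1}{1024\ell} \leq ms^2 \leq \frac{1}{256\ell} \enspace.
\end{equation}

\begin{algorithm}[h]
\caption{\textsf{Sample}$(n,\eta)$} \label{alg:sample}
Initialize: $z^0 = 0 \in \bR^\cN$.\\
\For{$t = 1$ \KwTo $R$}
{
	Draw fresh independent vectors $q_1,\dotsc,q_m \sim \cQ$.\\
	Let $y^t$ be the vector $s(q_1 + \dotsb + q_m)$ with every entry clipped to $[-1,1]$.\\
	For every $i \in \cN$, let $z^t(i) = z^{t-1}(i) + (1 - |z^{t-1}(i)|) \cdot y^t(i)$.
}
Draw a fresh vector $q \sim \cQ$.\\
\Return{the set of elements $i$ for which either $z^R(i) > 0$, or $z^R(i) = 0$ and $q(i) = 1$.}
\end{algorithm}

We start with a few elementary properties.

\begin{observation} \label{obs:simple}
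The following statements hold.
\begin{enumerate}
\item Algorithm~\ref{alg:sample} uses $O(\eta^{-4}\log^{16}(n/\eta))$ random bits, and every $z^t$ lies in $[-1,1]^\cN$. \label{it:seed}
\item Under $\cD$, the events $i \in S$ have probability $1/2$ and are pairwise independent. \label{it:pairwise}
\item If $F$ is tame, $r \geq 0$, and $|z(i)| + r(i) \leq 1$ for all $i$, then $y \mapsto F(z + r \circ y)$ is tame. \label{it:restrict}
\item A sum of at most $2m$ independent mean zero random vectors with entries in $[-s,s]$ lies in $[-1/8,1/8]^\cN$ with probability at least $1 - 2ne^{-\ell}$. \label{it:box}
\end{enumerate}
\end{observation}
\begin{proof}
The algorithm draws $Rm+1 = O(\ell^{15}/\eta^4)$ vectors from $\cQ$, and each of them costs $O(\log n)$ bits. No coordinate moves by more than its distance from $\{-1,1\}$. This proves item~\ref{it:seed}.

The sign output for element $i$ is an odd function of the $i$-th entries of the drawn vectors. For two different elements, the two sequences of entries are uniform and independent of each other. This proves item~\ref{it:pairwise}.

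For item~\ref{it:restrict}, pick independent uniform thresholds $\tau_i \in [-1,1]$, and let $U = \{i \mid \tau_i \leq z(i)-r(i)\}$ and $V = \{i \mid \tau_i \leq z(i)+r(i)\}$. The new function is multilinear, and its value at a set $S$ is $\bE[f(U \cup (S \cap V))]$. The map $S \mapsto U \cup (S \cap V)$ preserves unions and intersections, and does not enlarge symmetric differences. Hence, every value or gap of the new function is an average of values or gaps of $f$.

Finally, by Hoeffding's inequality and~\eqref{eq:variance}, each coordinate of the sum in item~\ref{it:box} exceeds $1/8$ in absolute value with probability at most $2\exp(-1/(256ms^2)) \leq 2e^{-\ell}$.
\end{proof}

The next lemma describes the functions for which Inequality~\eqref{eq:fmv} is nearly tight.

\begin{lemma} \label{lem:slack}
Let $f$ be submodular, and let $\Delta$ be its largest gap. Then $\Delta \leq 16(\mu(f) - c_O(f))$. Moreover, $f = f_0 + \Delta \cdot g$, where $f_0$ is a polynomial of degree at most two in the membership indicators, and $g$ is tame.
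\end{lemma}
\begin{proof}
For $X \subseteq A$ and $Y \subseteq B$, let $E(X,Y)$ be the average of $f(X' \cup Y')$ over the four choices of $X' \in \{X, A \setminus X\}$ and $Y' \in \{Y, B \setminus Y\}$. Then $E(\varnothing,\varnothing) = c_O(f)$. By submodularity, replacing either argument of $E$ by $\varnothing$ does not increase it. Applying Inequality~\eqref{eq:fmv} first within the ground set $A$, and then within the ground set $B$, gives
\[
	4\mu(f) \geq E(X,Y) + E(X,\varnothing) + E(\varnothing,Y) + E(\varnothing,\varnothing) \geq E(X,Y) + 3c_O(f) \enspace.
\]
Let $I(X,Y) = f(X \mid Y) - f(X \mid Y \cup (A \setminus X)) \geq 0$. We get
\[
	4(\mu(f) - c_O(f)) \geq E(X,Y) - E(\varnothing,Y) = \frac{I(X,Y) + I(X,B \setminus Y)}{4} \geq \frac{I(X,Y)}{4} \enspace.
\]
Consider now sets $S$ and $S'$ that differ only inside $A$, and let $X = S \setminus S'$ and $Y = S \cap B$. Their gap equals $f(X \mid S \cap S') - f(X \mid S')$. This is at most $I(X,Y)$, because $Y \subseteq S \cap S'$ and $S' \subseteq Y \cup (A \setminus X)$. The same argument applies to the side $B$, which proves the first part of the lemma.

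For the second part, define for $X \subseteq A$ and $Y \subseteq B$
\[
	f_0(X \cup Y) = f(\varnothing) + \sum_{i \in X \cup Y} f(\{i\} \mid \varnothing) + \sum_{i \in X}\sum_{j \in Y} \bigl[f(\{i\} \mid \{j\}) - f(\{i\} \mid \varnothing)\bigr] \enspace.
\]
All the gaps of $f_0$ are zero. Adding the elements of $X$ one at a time shows that $f(X \cup Y)$ is within $|X|\Delta$ of
\[
	f(Y) + \sum_{i \in X} [f(Y \cup \{i\}) - f(Y)] \enspace.
\]
This expression has $2|X|+1$ terms of the form $f(Z \cup Y)$ with $Z \subseteq A$. Each such term is, in the same way, within $|Y|\Delta$ of $f(Z) + \sum_{j \in Y} f(\{j\} \mid Z)$. Making these substitutions produces $f_0(X \cup Y)$. Therefore,
\[
	|f(X \cup Y) - f_0(X \cup Y)| \leq (|X| + |Y| + 2|X||Y|)\Delta \leq (n + n^2/2)\Delta \leq n^2\Delta \enspace.
\]
We can thus take $g = (f - f_0)/\Delta$, or $g = 0$ when $\Delta = 0$.
\end{proof}

We need two more facts about the algorithm. The first is our main lemma, which is proved in Section~\ref{sec:iteration}. The second states that the walk ends close to a vertex. It follows the argument of~\cite{CHHL19}, and we include its proof in Appendix~\ref{app:omitted}.

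\begin{lemma} \label{lem:iteration}
Every tame function $F$ and every $1 \leq t \leq R$ obey $|\bE[F(y^t)] - F(0)| = O(\kappa)$.
\end{lemma}

\begin{claim} \label{cl:polarize}
Every element $i \in \cN$ obeys $\bE[1 - |z^R(i)|] \leq e^{-\ell}$.
\end{claim}

These facts imply our first two theorems.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $f = f_0 + \Delta \cdot g$ as in Lemma~\ref{lem:slack}, and let $G$ be the multilinear extension of $g$. By item~\ref{it:pairwise} of Observation~\ref{obs:simple}, the mean of $f_0$ under $\cD$ is exactly $\mu(f_0)$.

Condition on $z^{t-1}$, and let $r(i) = 1 - |z^{t-1}(i)|$. The function $y \mapsto G(z^{t-1} + r \circ y)$ is tame by item~\ref{it:restrict}, and $y^t$ is independent of $z^{t-1}$. Hence, Lemma~\ref{lem:iteration} gives $|\bE[G(z^t)] - \bE[G(z^{t-1})]| = O(\kappa)$. The partial derivatives of $G$ are bounded by $n^2$. Thus, by Claim~\ref{cl:polarize} and~\eqref{eq:negligible}, the final rounding changes the expectation by at most $n^3 e^{-\ell} \leq \kappa$. Altogether,
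\[
	|\bE_{S \sim \cD}[g(S)] - \mu(g)| = O(R\kappa) = O(\eta/C_1) \enspace,
\]
which is at most $\eta/16$ for a large enough constant $C_1$. Multiplying by $\Delta \leq 16(\mu(f) - c_O(f))$ proves the inequality of the theorem. The seed length is given by item~\ref{it:seed}. The running time is polynomial because the entries of $z^t$ are rationals with denominator $s^{-t}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:family}]
Let $\cF$ be the support of $\cD$ for $\eta = 1$. By Theorem~\ref{thm:main}, $\cF$ contains a set of value at least $c_O(f)$ for every submodular $f$ and every $O$. For non-negative $f$ we have $c_O(f) \geq f(O)/4$. If $f$ is also symmetric, then $c_O(f) \geq f(O)/2$.

For the last item, consider the symmetric submodular function $h(S) = f(S) + f(\cN \setminus S)$. Monotonicity and non-negativity give $h(\varnothing) \geq f(\cN) \geq h(O)/2$. Hence, $c_O(h) = (h(O) + h(\varnothing))/2 \geq 3h(O)/4$.
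\end{proof}

\section{Analysis of a Single Iteration} \label{sec:iteration}

This section proves Lemma~\ref{lem:iteration}. Fix a tame function $F$. We smooth $F$ in two stages, and show that a single step $sq$ hardly changes the mean of the smoothed function. Both stages depend on the sides, and take place only in the analysis. We repeatedly use the following consequence of Taylor's formula. If $\psi$ is twice continuously differentiable and $|t| \leq \lambda$, then
\begin{equation} \label{eq:taylor}
	\left|\frac{\psi(t) + \psi(-t)}{2} - \psi(0)\right| \leq \frac{\lambda}{2}\int_{-\lambda}^{\lambda} |\psi''(u)|\,du \enspace.
\end{equation}

The first stage turns the bound on the gaps into a pointwise bound on the curvature within each side. This is the only place in this section where we use the sign of the gaps.

\begin{lemma} \label{lem:smooth}
There is a smooth function $H\colon \bR^\cN \to \bR$ with the following properties.
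\begin{enumerate}
\item $H$ and its partial derivatives of order at most three are $O(n^2)$ in absolute value on all of $\bR^\cN$.
\item For every $z \in [-1/4,1/4]^\cN$ we have $|H(z) - F(z)| \leq 4\kappa$ and $\partial_i^2 H(z) = 0$ for all $i \in \cN$. Moreover,
\[
	\sum_{i,i' \in A} |\partial_i\partial_{i'} H(z)| \leq \frac{2}{\kappa}
	\qquad\text{and}\qquad
	\sum_{j,j' \in B} |\partial_j\partial_{j'} H(z)| \leq \frac{2}{\kappa} \enspace.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
For $w \in [-1/2,1/2]^\cN$, let $\psi_w(t) = F(w + t\one_A)$. For $|t| \leq 1/2$, all the second derivatives of $F$ within $A$ are non-positive, and so
\[
	-\psi_w''(t) = \sum_{i,i' \in A} |\partial_i\partial_{i'}F(w + t\one_A)| \enspace.
\]
Let $f'$ be the set function whose extension is $y \mapsto F(w + \frac{1}{2}\one_A \circ y)$. It is tame by Observation~\ref{obs:simple}. Hence, for a uniformly random set $X \subseteq A$,
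\begin{align*}
	\int_{-1/2}^{1/2} (1/2 - |t|)\,|\psi_w''(t)|\,dt
	&= 2\psi_w(0) - \psi_w(1/2) - \psi_w(-1/2) \\
	&= \bE[f'(X) + f'(A \setminus X) - f'(A) - f'(\varnothing)] \leq 1 \enspace.
\end{align*}
In particular,
\begin{equation} \label{eq:mass}
	\int_{-1/4}^{1/4} |\psi_w''(t)|\,dt \leq 4 \enspace,
\end{equation}
and the same holds with $B$ in place of $A$.

Define the multilinear polynomial $P(z) = \bE[F(z + u\one_A + v\one_B)]$, where $u$ and $v$ are independent and uniform in $[-\kappa,\kappa]$. Recall that $\kappa \leq 1/4$, and let $z \in [-1/4,1/4]^\cN$. By~\eqref{eq:taylor} and~\eqref{eq:mass}, averaging over $v$ changes the value of $F$ by at most $2\kappa$, and so does the subsequent averaging over $u$. Thus, $|P(z) - F(z)| \leq 4\kappa$. Applying~\eqref{eq:mass} with $w = z + v\one_B$ also gives
\[
	\sum_{i,i' \in A} |\partial_i\partial_{i'}P(z)| \leq \bE_v\left[\frac{1}{2\kappa}\int_{-\kappa}^{\kappa} |\psi''_{z+v\one_B}(t)|\,dt\right] \leq \frac{2}{\kappa} \enspace,
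\]
and similarly for $B$. Finally, fix a smooth function $\rho\colon \bR \to [-1/2,1/2]$ that is the identity on $[-1/3,1/3]$ and has bounded derivatives of order at most three. Let $H(z)$ be the value of $P$ at the vector $(\rho(z(i)))_{i \in \cN}$. The first property follows from the chain rule. The second holds because $H = P$ on $[-1/3,1/3]^\cN$.
\end{proof}

The second stage adds background steps. These resemble the steps of the algorithm, except that each of them moves the two sides by independent amounts. Let $\lambda_j = s2^{-j}$ for $0 \leq j \leq \ell$, and let $\Lambda = \{0, \pm\lambda_0, \dotsc, \pm\lambda_\ell\}$. We define a symmetric distribution $\nu$ on $[-s,s]$ as follows. Pick $j$ uniformly from $\{0,\dotsc,\ell\}$. Then, with probability $1/3$ each, output $0$, a uniform point of $\{-\lambda_j,\lambda_j\}$, or a uniform point of $[-\lambda_j,\lambda_j]$.

For $r \geq 1$, let $a_r, b_r \sim \nu$ and $\tilde q_r \sim \cQ$ all be independent, and define
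\[
	Z_k = \sum_{r=1}^{k} \bigl(a_r \tilde q_r^A + b_r \tilde q_r^B\bigr)
	\qquad\text{and}\qquad
	H_k(z) = \bE[H(z + Z_k)] \enspace.
\]
The effect of one additional step is described by the function of two real variables
\[
	\varphi_{k,z}(a,b) = \bE_{q \sim \cQ}\bigl[H_{k-1}(z + aq^A + bq^B)\bigr] \enspace.
\]
The next lemma shows that its two pure second derivatives become small as the number of background steps grows.

\begin{lemma} \label{lem:exchange}
Let $1 \leq k \leq m+1$, $z \in [-1/8,1/8]^\cN$ and $\varphi = \varphi_{k,z}$. For independent $a,b \sim \nu$, both $\bE|\partial_a^2\varphi(a,b)|$ and $\bE|\partial_b^2\varphi(a,b)|$ are $O(\kappa^{-1}\sqrt{\ell/k})$.
\end{lemma}
\begin{proof}
We prove the first bound; the second is symmetric. Let $\omega(a,b) \in \{-1,0,1\}$ be the sign of $\partial_a^2\varphi(a,b)$. This is a fixed function of $a$ and $b$. Differentiating under the expectation gives
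\[
	\bE|\partial_a^2\varphi(a,b)| = \bE\Bigl[\omega(a_k,b_k) \sum_{i,i' \in A} \tilde q_k(i)\tilde q_k(i') \cdot \partial_i\partial_{i'}H(z + Z_k)\Bigr] \enspace.
\]
The triples $(a_r,b_r,\tilde q_r)$ are independent and identically distributed, and $Z_k$ is a symmetric function of the first $k$ of them. We may therefore replace the index $k$ in $\omega(a_k,b_k)\tilde q_k(i)\tilde q_k(i')$ by any $r \leq k$. Averaging over $r$ yields
\begin{equation} \label{eq:exchange}
	\bE|\partial_a^2\varphi(a,b)| = \bE\Bigl[\sum_{i,i' \in A} W_{ii'} \cdot \partial_i\partial_{i'}H(z + Z_k)\Bigr]\enspace,
	\quad\text{where}\quad
	W_{ii'} = \frac{1}{k}\sum_{r=1}^k \omega(a_r,b_r)\tilde q_r(i)\tilde q_r(i') \enspace.
\end{equation}
For $i \neq i'$, the $k$ terms of $W_{ii'}$ are independent and lie in $[-1,1]$. They have mean zero by pairwise independence. By Hoeffding's inequality, $|W_{ii'}| \leq \sqrt{2\ell/k}$ except with probability $2e^{-\ell}$. Together with item~\ref{it:box} of Observation~\ref{obs:simple}, this shows that with probability $1 - O(n^2e^{-\ell})$ the last bound holds for all $i \neq i'$, and $z + Z_k \in [-1/4,1/4]^\cN$.

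On this event, Lemma~\ref{lem:smooth} shows that the diagonal terms in~\eqref{eq:exchange} vanish, and that the other terms add up to at most $2\kappa^{-1}\sqrt{2\ell/k}$. Notice that this bound is pointwise, so the dependence between $W_{ii'}$ and $Z_k$ is harmless. Outside the event the sum is $O(n^4)$. By~\eqref{eq:negligible}, this contributes $O(n^6e^{-\ell}) = O(\kappa/m)$ to the expectation, which is dominated by the previous bound.
\end{proof}

We use Lemma~\ref{lem:exchange} along line segments. Every point of $\Lambda$ has probability at least $1/(6(\ell+1))$ under $\nu$. Additionally, $\nu$ dominates $1/(3(\ell+1))$ times the uniform distribution on $[-\lambda_j,\lambda_j]$. Hence, under the assumptions of the lemma, for every $0 \leq j \leq \ell$ and $c \in \Lambda$,
\begin{equation} \label{eq:lines}
	\frac{1}{2\lambda_j}\int_{-\lambda_j}^{\lambda_j} |\partial_a^2\varphi(a,c)|\,da \leq \theta_k
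	\qquad\text{and}\qquad
	\frac{1}{2\lambda_j}\int_{-\lambda_j}^{\lambda_j} |\partial_b^2\varphi(c,b)|\,db \leq \theta_k \enspace,
\end{equation}
where, by the choice of $m$,
\[
	\theta_k = O\bigl(\ell^2 \cdot \kappa^{-1}\sqrt{\ell/k}\bigr) = O\bigl(\kappa\sqrt{m/k}\bigr) \enspace.
\]
For the same reason, the two bounds in~\eqref{eq:lines} also hold in expectation over $c \sim \nu$.

We can now show that the background steps hardly change the function.

\begin{lemma} \label{lem:background}
Every $z \in [-1/8,1/8]^\cN$ obeys $|H_m(z) - F(z)| = O(\kappa)$.
\end{lemma}
\begin{proof}
Let $1 \leq k \leq m$ and $\varphi = \varphi_{k,z}$. Then $H_{k-1}(z) = \varphi(0,0)$ and $H_k(z) = \bE[\varphi(a,b)]$, where $a,b \sim \nu$ are independent. Since $\nu$ is symmetric, \eqref{eq:taylor} and~\eqref{eq:lines} with $j = 0$ give
\[
	|\bE[\varphi(a,b)] - \bE[\varphi(0,b)]| \leq s^2\theta_k
	\qquad\text{and}\qquad
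	|\bE[\varphi(0,b)] - \varphi(0,0)| \leq s^2\theta_k \enspace.
\]
Therefore, $|H_m(z) - H(z)| \leq 2s^2\sum_{k=1}^m \theta_k = O(\kappa m s^2) = O(\kappa)$. It remains to recall that $|H(z) - F(z)| \leq 4\kappa$.
\end{proof}

A true step of the algorithm moves both sides by the same amount, and so it also feels the mixed derivative of $\varphi$. The next lemma handles this term.

\begin{lemma} \label{lem:step}
Every $z \in [-1/8,1/8]^\cN$ obeys $|\bE_{q \sim \cQ}[H_m(z + sq)] - H_m(z)| = O(\kappa/m)$.
\end{lemma}
\begin{proof}
Let $\varphi = \varphi_{m+1,z}$ and $\theta = \theta_{m+1} = O(\kappa)$. We need to bound $|\varphi(s,s) - \varphi(0,0)|$. For $a,b > 0$, define the mixed difference quotient
\[
	M(a,b) = \frac{\varphi(a,b) - \varphi(-a,b) - \varphi(a,-b) + \varphi(-a,-b)}{4ab} \enspace.
\]
Since $-q$ is distributed like $q$, we have $\varphi(s,s) = \varphi(-s,-s)$. Thus,
\[
	\varphi(s,s) = \frac{1}{4}\sum_{a,b \in \{-s,s\}} \varphi(a,b) + s^2 M(s,s) \enspace.
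\]
Apply~\eqref{eq:taylor} and~\eqref{eq:lines} along the lines $b = \pm s$, and then along the line $a = 0$. This shows that the first term is within $2s^2\theta$ of $\varphi(0,0)$.

To bound $M(s,s)$, we compare consecutive scales. For a smooth function $\psi$, the quotients $(\psi(\lambda) - \psi(-\lambda))/(2\lambda)$ and $(\psi(\lambda/2) - \psi(-\lambda/2))/\lambda$ are both values of $\psi'$ in $[-\lambda,\lambda]$. Hence, they differ by at most $\int_{-\lambda}^{\lambda}|\psi''|$. Let $\lambda = \lambda_j$ for some $j < \ell$. Using this fact and~\eqref{eq:lines}, first along the lines $b = \pm\lambda$ and then along the lines $a = \pm\lambda/2$, we get
\[
	|M(\lambda,\lambda) - M(\lambda/2,\lambda)| \leq \frac{2 \cdot 2\lambda\theta}{2\lambda} = 2\theta
	\qquad\text{and}\qquad
	|M(\lambda/2,\lambda) - M(\lambda/2,\lambda/2)| \leq \frac{2 \cdot 2\lambda\theta}{\lambda} = 4\theta \enspace.
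\]
Summing over the scales gives $|M(s,s) - M(\lambda_\ell,\lambda_\ell)| \leq 6\ell\theta$.

The number $M(\lambda_\ell,\lambda_\ell)$ is the average of $\partial_a\partial_b\varphi$ over $[-\lambda_\ell,\lambda_\ell]^2$. By pairwise independence,
\[
	\partial_a\partial_b\varphi(0,0) = \sum_{i \in A}\sum_{j \in B} \bE[q(i)q(j)] \cdot \partial_i\partial_j H_m(z) = 0 \enspace.
\]
The third derivatives of $\varphi$ are $O(n^5)$ by Lemma~\ref{lem:smooth}. Hence, $|M(\lambda_\ell,\lambda_\ell)| = O(n^5 2^{-\ell}) = O(\kappa)$ by~\eqref{eq:negligible}. Combining the above bounds and using~\eqref{eq:variance},
\[
	|\varphi(s,s) - \varphi(0,0)| \leq s^2\bigl((6\ell+2)\theta + O(\kappa)\bigr) = O(s^2\ell\kappa) = O(\kappa/m) \enspace. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:iteration}]
Let $q_1,\dotsc,q_m$ be the vectors drawn in iteration $t$, and let $Y_k = s(q_1 + \dotsb + q_k)$. By Observation~\ref{obs:simple}, each $Y_k$ lies outside $[-1/8,1/8]^\cN$ with probability at most $2ne^{-\ell}$. Condition on $Y_{k-1}$. When it lies in this box we apply Lemma~\ref{lem:step}, and otherwise we use $|H_m| = O(n^2)$. This gives
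\[
	|\bE[H_m(Y_k)] - \bE[H_m(Y_{k-1})]| = O(\kappa/m) + O(n^3e^{-\ell}) = O(\kappa/m) \enspace.
\]
Adding up over $k$ shows that $|\bE[H_m(Y_m)] - H_m(0)| = O(\kappa)$.

By Lemma~\ref{lem:background}, $|H_m(0) - F(0)| = O(\kappa)$. When $Y_m$ lies in the box we have $y^t = Y_m$, and the same lemma gives $|H_m(Y_m) - F(y^t)| = O(\kappa)$. Otherwise, both values are $O(n^2)$, which contributes $O(n^3e^{-\ell}) = O(\kappa)$ to the expectation.
\end{proof}

\subsection{An Example Limiting the Accuracy} \label{sec:tight}

The following example shows that Theorem~\ref{thm:family} cannot be obtained by making a multiplicative approximation of $\mu(f)$ sufficiently accurate. A sample space of quasi-polynomial size must have a relative error of at least $1/\mathrm{polylog}(n)$.

\begin{claim} \label{cl:example}
For every family of $K$ sets, where $2 \leq K \leq e^{n/8}$, there is a positive submodular function $f$ such that every set $S$ of the family obeys
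\[
	f(S) \leq \left(1 - \frac{1}{5 + 8\ln K}\right) \mu(f) \enspace.
\]
\end{claim}
\begin{proof}
Let $w_1,\dotsc,w_K \in \{-1,1\}^\cN$ be the family, and let $\gamma = 4\ln K \leq n/2$. Define
\[
	\psi(z) = \frac{1}{\gamma}\ln\sum_{k=1}^K e^{\gamma\langle w_k,z\rangle/n}
	\qquad\text{and}\qquad
	f(z) = 2 - \psi(z) + \frac{\gamma}{2}\left(1 - \frac{\langle \one_\cN, z\rangle^2}{n^2}\right) \enspace.
\]
Every second derivative of $\psi$ is $\gamma/n^2$ times a covariance of two $\pm 1$ variables. Hence, all the mixed second derivatives of $f$ are non-positive, and its restriction to $\{-1,1\}^\cN$ is submodular. This restriction is positive since $\psi \leq 5/4$ on the cube.

On the family we have $\psi \geq 1$, and thus $f \leq 1 + \gamma/2$. For a uniform vertex $z$, Jensen's inequality and the bound $\cosh t \leq e^{t^2/2}$ give $\bE[\psi(z)] \leq (\ln K)/\gamma + \gamma/(2n) \leq 1/2$. Therefore, $\mu(f) \geq 3/2 + (\gamma/2)(1 - 1/n) \geq 5/4 + \gamma/2$. The claim follows by dividing the two bounds.
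\end{proof}

Since $c_O(f) \geq 0$ for this function, the claim also shows that the seed length in Theorem~\ref{thm:main} must be $\Omega(\min\{n,1/\eta\})$. Thus, a polynomial dependence on $1/\eta$ is unavoidable.

\section{General Marginals}

In this section we prove Theorem~\ref{thm:marginals} by rounding $x$ one binary digit at a time. Let $\cD$ be the distribution of Theorem~\ref{thm:main} for $\eta = 1$. Suppose that the entries of $x$ are multiples of $2^{-t}$ for some $t \geq 1$. Given a set $S$, define $x^S$ as follows. Every entry $x_i$ that is an odd multiple of $2^{-t}$ is increased by $2^{-t}$ if $i \in S$, and is decreased by $2^{-t}$ otherwise. The other entries do not change. The entries of $x^S$ lie in $[0,1]$ and are multiples of $2^{-(t-1)}$.

\begin{lemma} \label{lem:digit}
We have $\bE_{S \sim \cD}[x^S] = x$. Moreover, $\bE_{S \sim \cD}[L_O(x^S)] \geq L_O(x)$ for every submodular function $f$ and set $O$.
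\end{lemma}
\begin{proof}
The first part holds because $\cD$ has uniform marginals. For the second part, fix the thresholds $\alpha$ and $\beta$. The set they select from $x^S$ has the form $U \cup (S \cap V)$, where $U$ and $V$ do not depend on $S$. Hence, $g(S) = L_O(x^S)$ is an average of submodular functions of $S$, and Theorem~\ref{thm:main} gives
\[
	\bE_{S \sim \cD}[L_O(x^S)] \geq c_O(g) = \frac{1}{4}\sum_{\sigma,\sigma' \in \{-1,1\}} L_O(x + \sigma d^A + \sigma' d^B) \enspace,
\]
where $d = x^{\cN} - x$. When the entries of one side are fixed, $L_O$ is an average of Lov\'asz extensions of submodular functions of the other side, and is therefore convex~\cite{L83}. Applying convexity once for each side shows that the last expression is at least $L_O(x)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:marginals}]
For $t = p, p-1, \dotsc, 1$, replace $x$ by $x^S$ using a fresh sample $S \sim \cD$. The final vector is the indicator vector of a set, and we let $\cD_x$ be the distribution of this set. At an indicator vector, $L_O$ equals the value of $f$. The theorem now follows by applying Lemma~\ref{lem:digit} in each of the $p$ steps.
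\end{proof}

\section{Conclusions}

We have shown that the basic guarantee of a random set can be derandomized with no loss and without looking at the function, using a seed of polylogarithmic length. This is possible even though the expectation behind the guarantee cannot be approximated to inverse polynomial accuracy with such a seed.

The main open question is whether a family of polynomial size suffices for Theorem~\ref{thm:family}. We did not try to optimize the exponent $16$. However, the union bound in Lemma~\ref{lem:exchange} forces our analysis to use at least a logarithmic number of independent steps, so a logarithmic seed seems to require a different argument. A second question concerns general non-negative submodular functions, for which fixed families cannot go beyond $1/4$. Can the exact deterministic ratio of $1/2$ from~\cite{BF18} be obtained for them in a polylogarithmic number of adaptive rounds, even with quasi-polynomially many queries?

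\appendix

\section{Omitted Proofs} \label{app:omitted}

\begin{proof}[Proof of Claim~\ref{cl:polarize}]
Fix an element $i$ and an iteration $t$, and write $y = y^t(i)$. This variable is obtained by clipping a sum $Y$ of $m$ independent uniform $\pm s$ variables. Hence, $y$ is symmetric, and by~\eqref{eq:variance},
\[
	\bE[y^2] \geq \bE[Y^2] - \bE[Y^4] \geq ms^2 - 3(ms^2)^2 \geq \frac{ms^2}{2} \geq \frac{1}{2^{11}\ell} \enspace.
\]
Let $\sigma = 1$ if $z^{t-1}(i) \geq 0$, and let $\sigma = -1$ otherwise. Then
\[
	1 - |z^t(i)| \leq 1 - \sigma z^t(i) = (1 - |z^{t-1}(i)|)(1 - \sigma y) \enspace.
\]
For $|y| \leq 1$ we have $(\sqrt{1+y} + \sqrt{1-y})/2 \leq 1 - y^2/8$. Since $y$ is symmetric and independent of $z^{t-1}$, we get
\[
	\bE\Bigl[\sqrt{1 - |z^t(i)|}\Bigr] \leq \left(1 - \frac{1}{2^{14}\ell}\right) \cdot \bE\Bigl[\sqrt{1 - |z^{t-1}(i)|}\Bigr] \enspace.
\]
After $R = 2^{14}\ell^2$ iterations this expectation is at most $e^{-\ell}$. The claim follows since $u \leq \sqrt{u}$ for every $u \in [0,1]$.
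\end{proof}

\end{document}
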